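# Grafting Makes Greedy Trees Honest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference with decision trees usually relies on honesty: one part of the sample builds the tree and another is used in its leaves. Waltz (2024) suggested that grafting median trees onto CART should make this division unnecessary. We prove this in total variation. In fixed dimension, the data in almost every leaf of a grafted tree can be coupled to coincide with a fresh i.i.d. sample from that leaf. The number of extra splits needed does not depend on the sample size, and the regression function need not be smooth. The reason is that, outside a thin layer around its cuts, CART reveals a bounded amount of information per leaf. This layer matters: we exhibit a consistent estimator that becomes inconsistent on whole CART leaves, and show that removing the layer repairs every such estimator. Our conditions on the graft are sharp in fixed and in polynomially growing dimension. As an application, grafted causal trees give valid confidence intervals without sample splitting.

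## 1 Introduction

This paper studies the distribution of the observations in a leaf after they have been used to grow the tree.

CART [6] places its cuts by looking at the responses, so the sample in a leaf is a selected one. The standard remedy is *honesty*, in which a separate sample is reserved for estimation. It underlies causal trees [1], causal forests [15] and recent consistency theory [3]. Its cost is that neither stage sees all of the data.

Waltz [17] proposed *grafting*. CART is stopped at leaves of size $\alpha_nq_n$, and each leaf is then cut at medians of random features down to size $q_n$. In a generalised version, any estimator (a "scion") may be trained on the CART leaves. That paper closes with the expectation that tree construction becomes asymptotically independent of the data, so that treatment effects could be estimated without sample splitting. Its Theorem 3, that consistent scions remain consistent on CART leaves, already relies on such a property: the proof applies a guarantee for i.i.d. samples to the selected sample.

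A tree cannot be independent of the whole sample from which it is computed. The meaningful question is whether the sample in a typical leaf can be told apart from a fresh one, by someone who knows the tree.

Three lines of work come close to this question. Uniform concentration over cells dispenses with honesty [2, 16, 19], but it controls leaf averages, up to logarithmic factors in $n$, and not the law of the sample. Selective inference [11] gives exact tests for particular contrasts under Gaussian errors. Description-length and information bounds [8, 13, 18] apply to any procedure. For $p$ features and leaves of size $N$, they charge about $\log(pN)$ nats per leaf, which diverges even when $p=1$. For arbitrary trees that charge is real (Remark 2).

We show that greedy trees do better. Specifically,

1. Once a fraction $\epsilon$ of the observations near the leaf boundaries is set aside, CART reveals $O(\log(2p/\epsilon))$ nats per leaf about the rest, whatever the sample size (Theorem 1).
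2. Grafted trees are asymptotically honest in total variation if $\alpha_n\to\infty$ in fixed dimension. In polynomial dimension they are so if $\alpha_n$ and $q_n$ grow faster than $\log p$ (Theorem 2). Neither condition on $\alpha_n$ can be weakened (Theorem 4).
3. Theorem 3 of [17] is false as stated (Theorem 4). Its conclusion holds for every scion once the boundary observations are set aside (Theorem 3).
4. Grafted causal trees give asymptotically exact intervals with no sample splitting (Theorem 5).

The proof uses Tukey's statistically equivalent blocks [14], Marton's coupling [10], and the idea of sample compression [9]. The new step is to reconstruct the exact CART thresholds from a coarse description of the tree, the observations near the cuts, and one sum per leaf. The noise in a thin slice of each leaf then hides the fine digits of that sum.

**Composition of the paper**: Section 2 gives the setting, the algorithms and the main results. Section 3 treats causal trees and Section 4 concludes. All proofs are in the Appendix.

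## 2 Theoretical Results

### 2.1 Tools, Assumptions and Notation

A tree is grown on i.i.d. observations $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$. For a tree in a subsampled forest, $n$ denotes the subsample size. Let $m(x)=\mathbb E[Y\mid X=x]$.

**Assumption 1**: *Each feature $X^{(j)}$ has a continuous distribution.*

**Assumption 2**: *For some $b\ge2$, $\mathbb E[Y^2\mid X]\le b^2$. Moreover, either $Y$ has a conditional density given $X$ that is bounded by $b$, or $Y$ is integer-valued and $\mathbb P(Y=y\mid X)\le1-1/b$ for all $y$.*

The features may be arbitrarily dependent, the noise may be heteroscedastic, and $m$ need only be bounded. Binary classification is included when the class probabilities stay away from $0$ and $1$.

Nodes are open boxes. For a set $A$, let $P(A)=\mathbb P(X\in A)$, let $P_n(A)$ be the fraction of observations in $A$, and let $P_A$ be the law of an observation given $X\in A$. We write $\mathcal L$ for a law and $\mathrm{KL}$ for Kullback–Leibler divergence. Positive constants $C$ and $c_0$ depend only on $b$ and may change from line to line. We usually drop the index $n$ from $\alpha_n$ and $q_n$, and put
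$$N=\alpha q,\qquad J=\lfloor n/N\rfloor ,$$
where $1\le q\le N\le n$ are integers.

### 2.2 Tree algorithms

**Algorithm (A)**: Greedy rootstock. This is any axis-aligned binary tree with the following two properties.

1. It has at most $J$ leaves.
2. At each internal node, the threshold is the smallest maximiser of the CART criterion $n_Ln_R(\bar Y_L-\bar Y_R)^2$ along the feature being split. Here $n_L,n_R$ and $\bar Y_L,\bar Y_R$ are the sizes and means of the children. The candidates are the midpoints between consecutive observations that respect a prescribed minimum leaf size, which may be $1$.

The choice of features, the stopping rule and any pruning may depend on the data and on external randomness in any measurable way. CART with minimum leaf size $N$ is an example, for any value of `mtry`.

**Algorithm (C)**: Grafted trees [17].

1. Grow a greedy rootstock.
2. Split every leaf that has more than $2q$ observations at a median observation along a uniformly random feature. Repeat until no such leaf remains.

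As is customary for median trees [7, Section 20.3], the median observation is passed to neither child.

**Algorithm (C\*)**: Generalised grafting [17]. Grow a greedy rootstock and train a scion $\hat\mu$ on the sample in each leaf.

The next procedure identifies the observations that selection affects most.

**Algorithm (P)**: Paring a rootstock, with integer width $1\le w\le N$.

1. Give the root the *core* $\mathbb R^p$, and visit the internal nodes from the top down.
2. At a node split along feature $j$ at $z$, sort the observations in its core along $j$. Cut the list into blocks of $w$, numbered $1,2,\dots$; the last may be shorter. If $i$ of these observations lie to the left of $z$, put $u=\lfloor i/w\rfloor$ and remove blocks $u$ and $u+1$, as far as they exist.
3. The left child's core is the part of the parent's core strictly to the left of all observations just removed. The right child's core is defined symmetrically. A core containing no observations is replaced by the empty set.
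4. In each leaf, remove the $w$ observations of the core with the smallest first feature, or all of them if there are at most $w$. If any remain, the *heart* of the leaf is the part of its core strictly to the right of those just removed.

We call the removed observations the *bark*. There are at most $3wJ$ of them, a fraction $3w/N$ of the sample. Step 2 removes ranks $i$ and $i+1$ whenever they exist, so each core lies inside its node.

Finally, we define honesty. For a leaf $B$ of a grafted tree, let $V_B$ be its sample, listed in order of index, and let $n_B$ be its size.

**Definition**: An *honest copy* is a family $(V'_B)$, on an extension of the probability space, whose conditional law given the tree and the sizes $(n_B)$ is $\bigotimes_BP_B^{\otimes n_B}$. Let $X$ be an independent test point and $B(X)$ its leaf. Put
$$\Delta_n=\inf\ \mathbb P\big(V_{B(X)}\ne V'_{B(X)}\big),$$
where the infimum is over honest copies.

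This product law is the law that a separate estimation sample has, given its leaf sizes. Thus any event defined by the tree, the test point and the sample in its leaf has probability within $\Delta_n$ of its probability under honest sampling.

### 2.3 Grafting, theoretical results

Everything follows from one information bound.

**Theorem 1**: *Under Assumptions 1 and 2, pare a greedy rootstock with width $w$. Let $H_l$ be the hearts, $V_l$ their samples and $n_l$ their sizes. Let $\mathcal T$ record the rootstock, the hearts and the sizes. Then*
$$\mathbb E\,\mathrm{KL}\Big(\mathcal L\big((V_l)_l\mid\mathcal T\big)\ \Big\|\ \bigotimes_lP_{H_l}^{\otimes n_l}\Big)\le CJ\log\frac{2pN}{w}.$$

**Remark 1**: For $w\approx\epsilon N$ the bound is $C\log(2p/\epsilon)$ per leaf. The conditioning includes the exact thresholds, which are neither rounded nor randomised. The proof uses only that the criterion is a function of the sizes and response sums of the two children, so it also covers entropy splitting.

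#### 2.3.1 Algorithm (C)

The next theorem concerns Algorithm (C) itself. Paring appears only in its proof.

**Theorem 2**: Honesty of grafted trees. *Under Assumptions 1 and 2, for all $n$, $p$, $q$ and $\alpha$,*
$$\text{(i)}\quad\Delta_n\le Cp\,\alpha^{-1/(5p)},\qquad\qquad\text{(ii)}\quad\Delta_n\le C\sqrt{\frac{\log(2pN)}{\alpha}}+C\,\frac{\log(2pq)}{q}.$$

In fixed dimension, (i) gives $\Delta_n\to0$ as soon as $\alpha_n\to\infty$, however slowly. This is the condition already imposed for consistency in [17]. The bound involves neither $n$ nor $q$, so a given tolerance is reached with a number of median splits, about $\log_2\alpha$, that does not grow with the sample.

If $p\ge n^\gamma$ for some $\gamma>0$, then (ii) gives $\Delta_n\to0$ when $\alpha_n/\log p\to\infty$ and $q_n/\log p\to\infty$.

In both cases, limit laws, test levels and coverage probabilities proved for honest leaves hold for the grafted leaf of a random test point.

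#### 2.3.2 Algorithm (C\*)

Without median splits, statements that hold with high probability still transfer, provided the scions are trained on the hearts.

**Theorem 3**: *In the setting of Theorem 1, suppose that every leaf has at most $2N$ observations. Let $\phi(H,V)\in[0,1]$ be a measurable loss and let $0<\delta<1$. Suppose that $\mathbb E\phi(H,V)\le\delta$ whenever $H$ is a box and $V$ consists of at least $w$ i.i.d. draws from $P_H$. Then*
$$\mathbb E\Big[\sum_lP(H_l)\,\phi(H_l,V_l)+1-\sum_lP(H_l)\Big]\le C\left(\frac{\log(2pN/w)}{\log(1/\delta)}+\frac wN+\frac{\log(2pN)}N\right).$$

The size condition holds for CART with minimum leaf size $N$ that splits whenever it can.

Suppose, as in [17], that a scion trained on $k$ i.i.d. observations from any box $H$ satisfies
$$\mathbb E\big[(\hat\mu(X)-m(X))^2\mid X\in H\big]\le r(k),\qquad r(k)\to0. \tag{1}$$
Train it on the hearts, clip it to $[-b,b]$, and predict any value in $[-b,b]$ outside the hearts. Apply Theorem 3 with $\phi$ equal to its conditional $L^2$ error divided by $4b^2$. For fixed $p$, the resulting tree is $L^2$ consistent whenever $N\to\infty$ and $w/N\to0$ slowly enough. If $r$ decays polynomially, $w=\lceil N/\log N\rceil$ suffices. By Jensen's inequality, any forest of such trees is consistent too.

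#### 2.3.3 Sharpness

The conditions above are needed even for ordinary CART on pure noise.

**Theorem 4**: *Let $X$ be uniform on $[0,1]^p$ and let $Y$ be standard normal and independent of $X$. Let the rootstock be CART with minimum leaf size $N$, trying all features and splitting whenever it can.*

*(a) Let $p=1$ and $(\log n)^5\le N=o(n)$. There is a scion satisfying (1), over all compact sets of positive measure, for which Algorithm (C\*) is inconsistent with any number of trees. The same scion satisfies (1) over intervals for every Lipschitz regression function bounded by $b$, under standard normal errors.*

*(b) In the setting of (a), if $\alpha_n$ is bounded, then $\liminf\Delta_n>0$.*

*(c) If $n=2N$, $p\to\infty$, $q_n/\log p\to\infty$ and $\alpha_n=O(\log p)$, then $\liminf\Delta_n>0$.*

Part (a) contradicts [17, Theorem 3]. Its scion is artificial, but the effect it detects is a basic one: seen from an optimal cut, the partial sums of the responses stay on one side.

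**Remark 2**: Theorem 2(i) fails for trees with arbitrary thresholds. In the model of (a), divide the ordered sample into $2^{h+1}\le\frac14\log_2n$ equal runs. A single split with $\lfloor n/2\rfloor+i$ observations on its left, $0\le i<n^{1/4}$, can store the sign of every run's sum in the binary digits of $i$. After $h$ rounds of median splits, the leaves differ from the runs by $O(n^{1/4})$ observations. With probability tending to one, the tree then reveals the sign of the error in every leaf, although $\alpha_n$ may be of order $\log n$.

## 3 Application to Treatment Effects

Let the observations be $(X,W,Y)$, where $W\in\{0,1\}$ is a treatment. A *causal rootstock* is defined as in Algorithm (A), except that the criterion and the admissibility of a split may be any fixed functions of the sizes and response sums of the two arms in the two children. This includes the adaptive causal tree of [1]. That tree maximises $n_L\hat\tau_L^2+n_R\hat\tau_R^2$, where $\hat\tau$ is the difference between the arm means.

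**Theorem 5**: *Let Assumption 1 hold. Suppose that $1/b\le\mathbb P(W=1\mid X)\le1-1/b$ and that, given $(X,W)$, the response has a density bounded by $b$ and second moment at most $b^2$. Then Theorem 2(i) holds for grafts on a causal rootstock.*

*Suppose further that $Y=Y(W)$, that $W$ is independent of $(X,Y(0),Y(1))$, and that $\mathbb E[Y^4\mid X,W]$ is bounded. Fix $p$ and let $\alpha_n,q_n\to\infty$. Let $\hat\tau_B$ and $\hat s_B$ be the difference in means in leaf $B$ and its usual two-sample standard error, computed from the data that grew the tree. Then*
$$\frac{\hat\tau_{B(X)}-\tau_{B(X)}}{\hat s_{B(X)}}\ \xrightarrow{d}\ \mathcal N(0,1),$$
*where $\tau_B$ is the population average of $Y(1)-Y(0)$ over $B$.*

No model for the effect is assumed, and no correction for selection is made. The price is that inference concerns the leaves of the graft, which are about $\alpha_n$ times smaller than those of the rootstock.

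## 4 Conclusion and future work

Outside thin layers around its cuts, a greedy tree reveals a bounded amount of information per leaf. Grafting isolates those layers and spreads the remaining information over many leaves. This makes precise, and proves, the independence anticipated in [17].

The honesty results concern one tree and a random test point. They do not give coverage at every fixed point, nor a central limit theorem for an average of trees. The dependence on $p$ in Theorem 2(i) has not been optimised, and the choice of $\alpha_n$ in finite samples remains to be studied.

## Appendix

### Three standard tools

**(T1)** A sum of $w$ independent variables with densities bounded by $b$ has a density bounded by $Cw^{-1/2}$ [4]. The same bound holds for the probability mass function of a sum of $w$ independent integer variables whose atoms are at most $1-1/b$ [12].

**(T2)** If $\nu=\bigotimes_k\nu_k$, any law $\mu$ on the same space has a coupling $(S,S')$ with $\nu$ such that
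$$\sum_k\mathbb P(S_k\ne S'_k)^2\le\tfrac12\mathrm{KL}(\mu\|\nu).$$
This is Marton's construction [10]: couple the coordinates maximally one after another, then apply Pinsker's inequality, Jensen's inequality and the chain rule.

**(T3)** For $1\le s\le n$, let $U$ range over unions of leaves of axis-aligned trees with at most $4n/s$ leaves. Under Assumption 1,
$$\mathbb E\sup_U\big(P(U)-2P_n(U)\big)+\mathbb E\sup_U\big(P_n(U)-2P(U)\big)\le C\,\frac{\log(2ps)}s .$$
To see this, put $k=\lfloor4n/s\rfloor$ and take $2n$ points with distinct coordinates. Their intersection with $U$ is determined by the shape of the tree, its features, its leaf sizes, which cuts pass through a point, and which leaves belong to $U$. There are therefore at most $\mathcal S=(16p)^k\binom{2n+k}k$ such intersections. The relative Vapnik–Chervonenkis inequalities [5, Theorem 5.1] bound each supremum by $C(\log\mathcal S+t)/n$ with probability at least $1-4e^{-t}$. Integrating over $t$ gives the claim.

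### Proofs

**Theorem 1**: Call the observations removed at internal nodes *collar* observations. In a leaf that has a heart, call the $w$ observations removed in Step 4 of Algorithm (P) its *mask*.

*(1) A short code.* Let the code $\hat c$ consist of the shape of the rootstock, its splitting features, and the number of blocks in the core of every node.

There are at most $4^J$ shapes and $p^J$ choices of features. The block counts at the leaves sum to at most $\lceil n/w\rceil$. The count at an internal node exceeds the sum of its children's counts by $0$, $1$ or $2$. Since $n/(2N)\le J\le n/N$, the set $\mathcal C$ of codes that can occur satisfies
$$|\mathcal C|\le(12p)^J\binom{\lceil n/w\rceil+J}{J}\le\Big(\frac{200pN}w\Big)^J. \tag{2}$$

*(2) A fixed code leaves i.i.d. hearts.* Any fixed $c\in\mathcal C$ can be applied to the sample without reference to a rootstock. Sort each core along the prescribed feature, send the prescribed numbers of first and last blocks to the children, and remove the rest. Then carry out Step 4. This uses the covariates only. Define:

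- $F_c$, which records the node and role of every index, the covariates of the masks, and the full values of all other bark observations;
- $\Sigma_c=(\Sigma_l)$, where $\Sigma_l$ is the sum of the $k_l=w+n_l$ responses in the mask and heart of leaf $l$;
- $V_c$, the heart samples.

Fix the roles and the covariates of the bark. They determine the boxes $H_l$. The event that applying $c$ produces these roles imposes a condition on the bark, together with the condition that each heart observation lies in its own $H_l$. This is a product condition, as in [14]. Hence, given $F_c$, the family $V_c$ has law
$$Q=\bigotimes_lP_{H_l}^{\otimes n_l}.$$
Given $F_c$, the mask responses are independent of $V_c$ and of each other, with their original conditional laws given their covariates.

*(3) Reconstruction.* We claim that $\mathcal I=(\hat c,F_{\hat c},\Sigma_{\hat c})$ determines the rootstock exactly. Note that it gives the size and response sum of every leaf core.

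Suppose that an internal node $A$ has been recovered. Its feature $j$ is in the code. Let $z^-$ be the upper edge along $j$ of the left child's core, or $-\infty$ if that core is empty. Define $z^+$ symmetrically for the right child.

Every observation in $A$ with $j$th feature in $[z^-,z^+]$ is a collar observation, so its value is known. The two observations adjacent to the true threshold lie in this range, because a finite $z^-$ or $z^+$ is the coordinate of an observation of $A$ on the corresponding side of the threshold.

Consider any midpoint between consecutive observations in this range. To its left lie the leaf cores below the left child and a known set of collar observations. The same holds on its right. So the sizes and response sums of both sides are known, and with them the criterion and the admissibility of the split.

The true threshold is the smallest maximiser over all admissible midpoints, and it belongs to this subset. It is therefore the smallest maximiser over the subset, and can be computed from $\mathcal I$. The claim follows by induction from the root.

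*(4) The sums reveal little.* Fix $c$ and condition on $F_c$. Put $\mu_l=\mathbb E[\Sigma_l\mid F_c]$ and $\zeta_l=(\Sigma_l-\mu_l)/\sqrt{k_l}$. The $\zeta_l$ are independent with second moments at most $b^2$.

Let $\pi_l$ be the probability density proportional to $(1+(s-\mu_l)^2/k_l)^{-1}$, on $\mathbb R$ or $\mathbb Z$ as appropriate. Its normalising constant is at most $5\sqrt{k_l}$. Given $V_c$, the variable $\Sigma_l$ is a translate of the mask sum, so by (T1) its density is at most $Cw^{-1/2}$. Thus the conditional law of $(\Sigma_c,V_c)$ has density at most
$$R_c=\prod_lC\sqrt{k_l/w}\,(1+\zeta_l^2)$$
with respect to $(\bigotimes_l\pi_l)\otimes Q$. There are at most $J$ factors and $\sum_lk_l\le n$. Independence and the arithmetic–geometric mean inequality give
$$\mathbb ER_c\le(CN/w)^J. \tag{3}$$

*(5) Selecting the code.* Define a reference law $\mathbb Q$ as follows. Draw $c$ uniformly from $\mathcal C$ and draw $F$ from the law of $F_c$. Then draw $\Sigma$ from $\bigotimes_l\pi_l$ and, independently, $V$ from $Q$.

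Let $\widehat{\mathbb P}$ be the law of $(\mathcal I,V_{\hat c})$. Its restriction to $\{\hat c=c\}$ is bounded above by the law of $(F_c,\Sigma_c,V_c)$. Hence $d\widehat{\mathbb P}/d\mathbb Q\le|\mathcal C|R_c$ on that set. By Jensen's inequality, (2) and (3),
$$\mathrm{KL}(\widehat{\mathbb P}\|\mathbb Q)\le\log|\mathcal C|+\mathbb E\log R_{\hat c}\le\log|\mathcal C|+\log\sum_c\mathbb ER_c\le D_w:=CJ\log\frac{2pN}w .$$
The chain rule now gives
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(V_{\hat c}\mid\mathcal I)\,\|\,Q\big)\le D_w. \tag{4}$$
By the reconstruction step, $\mathcal T$ is a function of $\mathcal I$. Also, $Q$ depends only on $\mathcal T$. Convexity of $\mathrm{KL}$ completes the proof. $\square$

**Theorem 2**: Fix a width $w$ and an integer $g$ with $q\le g\le N$. On each branch of the graft, call the first node with at most $2g$ observations a *cell*. Every leaf lies in a cell, and there are at most $J+n/g\le2n/g$ cells.

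Let $\mathcal I'$ consist of $\mathcal I$, the random features of the graft, the indices and covariates of its median observations, and the index sets of its leaves. The random features are independent of the data and the rootstock. Given them and $\mathcal I$, the rest of $\mathcal I'$ is a function of the heart samples.

Condition $Q$ on this additional information. The conditioning is again a product condition on the heart observations that are not medians. They are therefore independent, and those in a leaf $B$ have law $P_{B\cap H}$, where $H$ is the heart of the rootstock leaf containing $B$. By (4) and the chain rule, their true law given $\mathcal I'$ has expected divergence at most $D_w$ from this product law.

Apply (T2) conditionally on $\mathcal I'$, with one coordinate per cell. Let $U_1$ be the union of the cells on which the coupled samples differ. The cells $G$ satisfy $\sum_GP_n(G)^2\le2g/n$, so the Cauchy–Schwarz inequality gives
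$$\mathbb EP_n(U_1)\le\sqrt{gD_w/n}\le C\sqrt{\frac gN\log\frac{2pN}w}. \tag{5}$$

*(i)* Take $w=g=\lceil\sqrt{qN}\rceil$. Use the coupled samples on the cells contained in a heart, where $P_{B\cap H}=P_B$. On all other leaves draw fresh samples of the correct sizes. The result is an honest copy. Let $U_2$ be the union of the cells that are not contained in a heart.

A cell in $U_2$ either contains only bark, or is crossed by one of the at most $2p$ hyperplanes bounding the heart of its rootstock leaf. Cells of the first kind have total empirical mass at most $3g/N$.

For the second kind, fix a rootstock leaf with $k\ge g$ observations and one such hyperplane. A crossed node is split parallel to the hyperplane with probability $1/p$. In that case at most one child is crossed, and it holds at most half of the observations. Every cell lies at depth at least
$$h=\Big\lfloor\log_2\frac{k+1}{g+1}\Big\rfloor\ge\log(k/g)-2$$
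below the rootstock leaf. The expected number of observations in crossed cells is thus at most
$$k\Big(1-\frac1{2p}\Big)^h\le e\,k\,(g/k)^{1/(2p)}.$$
The right-hand side is also a valid bound when $k<g$. Sum over the hyperplanes and the at most $J$ rootstock leaves, and use concavity, to get
$$\mathbb EP_n(U_2)\le3g/N+6p\,(g/N)^{1/(2p)}.$$
Together with (5) and (T3), this gives
$$\Delta_n\le\mathbb EP(U_1\cup U_2)\le C\left(\sqrt{\frac gN\log\frac{2pN}g}+p\Big(\frac gN\Big)^{1/(2p)}+\frac{\log(2pg)}g\right).$$
Since $\alpha^{-1/2}\le g/N\le2\alpha^{-1/2}$ and $g\ge\alpha^{1/2}$, this is at most $Cp\,\alpha^{-1/(5p)}$.

*(ii)* Take $w=1$ and $g=q$, so that the cells are the leaves. At most $3J$ leaves contain bark. Their union $U_3$ has $P_n(U_3)\le6/\alpha$, and we draw fresh samples there.

On every other leaf, the coupled sample has law $P_{B\cap H}^{\otimes n_B}$. Couple it maximally with $P_B^{\otimes n_B}$, independently across leaves. This yields an honest copy, and changes the sample in $B$ with probability at most $2qP(B\setminus H)/P(B)$. Therefore
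$$\Delta_n\le\mathbb EP(U_1\cup U_3)+2q\,\mathbb E\Big[1-\sum_lP(H_l)\Big].$$
The cuts made in paring form a tree with at most $3J$ leaves, among which are the hearts. By (T3), the last expectation is at most $C\log(2pN)/N$. By (5) and (T3), the first term is at most $C\sqrt{\log(2pN)/\alpha}+C\log(2pq)/q$. This proves (ii) when $\log(2pN)\le\alpha$. Otherwise (ii) is trivial. $\square$

**Theorem 3**: Write $\phi_l=\phi(H_l,V_l)$, and let $\sum'$ run over the hearts with $n_l\ge w$. Put $\lambda=\log(1/\delta)$. Under $Q$ these losses are independent, and $\mathbb E_Qe^{\lambda\phi_l}\le1+\delta e^\lambda=2$.

Apply the inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f$ conditionally on $\mathcal T$. By Theorem 1,
$$\lambda\,\mathbb E\sum\nolimits'\phi_l\le D_w+J\log2 .$$
The other hearts hold at most $wJ$ observations, and each heart holds at most $2N$. Hence
$$\mathbb E\sum_lP_n(H_l)\phi_l\le C\,\frac{\log(2pN/w)}{\log(1/\delta)}+\frac wN .$$
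To replace $P_n$ by $P$, apply (T3) to the union of the hearts with $P(H_l)>2P_n(H_l)$. Apply it once more to the region outside the hearts, whose empirical mass is at most $3w/N$. $\square$

**Theorem 4**: For (a) and (b), order the responses by their covariates. With probability tending to one, every run of $k$ consecutive responses has a mean of modulus at most $3\sqrt{\log n/k}$, for all $k$. We work on this event.

Call a sequence *one-sided for $t$ steps* if its first $t$ partial sums are all at most $1$, or all at least $-1$. For independent standard normals this has probability $O(t^{-1/2})$, by the classical persistence estimate for random walks. The same holds with $2$ in place of $1$. Put $t_0=\lceil N^{1/100}\rceil$ and $t_1=\lfloor N^{1/3}\rfloor$.

Consider a CART split, and let $s=(\bar Y_L+\bar Y_R)/2$. Move the cut $t$ observations into the right child, keeping the two fitted values fixed. The sum of squared errors changes by
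$$2(\bar Y_R-\bar Y_L)\sum_{\text{moved }i}(Y_i-s).$$
By optimality, this is nonnegative whenever the new cut is admissible. The two means differ almost surely, and $|s|\le3\sqrt{\log n/N}\le1/t_1$ for large $n$. So if a cut can be moved $t\le t_1$ steps into either child, the responses read in that direction are one-sided for $t$ steps.

Call a leaf *slack* if it has at least $N+t_0$ observations. A slack leaf is one-sided for $t_0$ steps from the end at which its parent was cut. We now show that slack leaves are common.

Let $K$ be the number of leaves. Their sizes lie in $[N,2N)$, so $K\ge n/(2N)\to\infty$. At least $K/2-1\ge K/3$ internal nodes have a child that is itself internal. At each of these, the cut can be moved $t_1$ steps into that child.

For a fixed partition of the ranks into $K$ runs of length at least $N$, the windows of length $t_1$ beside different cuts are disjoint. The probability that at least $K/3$ cuts have a one-sided window is thus at most $2^K(CN^{-1/6})^{K/3}$. The number of partitions with run lengths in $[N,2N)$ and fewer than $K/100$ slack runs is at most $2^Kt_0^KN^{K/100}$. Finally,
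$$\sum_{K\ge1}\big(CN^{1/50-1/18}\big)^K\to0 .$$
Hence, with probability tending to one, at least $n/(200N)$ leaves are slack.

*(a)* Given $k$ observations, let the scion raise an alarm if both of the following hold at one end of its sample:

- the responses are one-sided for $\lfloor(k/2)^{1/100}\rfloor$ steps;
- the $\lfloor\sqrt k\rfloor$ outermost responses have a mean of modulus at most $k^{-1/8}$.

On an alarm it returns the constant $1$. Otherwise it returns the regressogram on groups of about $\sqrt k$ consecutive observations, clipped to $[-b,b]$.

For i.i.d. data with $m\equiv0$, on any set, an alarm has probability $O(k^{-1/200})$, so (1) holds. Now let $m$ be Lipschitz, and consider an endpoint of an interval. With probability tending to one, the $\lfloor\sqrt k\rfloor$ outermost covariates lie within $2k^{-1/2}$ of it. If $|m|>2k^{-1/8}$ at the endpoint, the second condition fails with probability tending to one. Otherwise $m$ shifts the partial sums in the first condition by $o(1)$, and that condition fails with probability tending to one. These estimates, and the consistency of the regressogram, are uniform over intervals. So (1) holds again.

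On the CART leaves, however, every slack leaf raises an alarm, because $3\sqrt{\log n/\lfloor\sqrt k\rfloor}\le k^{-1/8}$ for $k\ge(\log n)^5$ and large $n$. On leaves without an alarm the predictions are uniformly $o(1)$. By (T3), the expected prediction of a tree at $X$ is at least $1/400-o(1)$. The same is true of a forest. Since $m\equiv0$, Jensen's inequality bounds its risk below by $400^{-2}-o(1)$.

*(b)* Let $\alpha_n\le\bar\alpha$. In each slack leaf, the graft leaf at the one-sided end has at least $q\ge N/\bar\alpha\ge t_0$ observations. By (T3), the sample in $B(X)$ is one-sided for $t_0$ steps from an end with probability at least $1/(400\bar\alpha)-o(1)$. For an honest copy, this probability tends to zero.

*(c)* Here the only admissible split on each feature is the balanced one. CART selects the feature that maximises $|G_j|$, where $G_j=\sum_i\pm Y_i$ and the signs indicate the two sides of the split on feature $j$.

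The sign vectors are independent uniform balanced vectors, and $\log p=o(n)$. With probability tending to one, all their pairwise correlations are at most $1/2$. Sudakov's inequality then gives $\mathbb E\max_j|G_j|\ge c_0\sqrt{n\log p}$.

Condition on the covariates and on the random features of the graft. There are then only $p$ possible grafted trees. Each has at most $2\alpha$ leaves and at most $2\alpha$ median observations. The signed sum over the median observations of the selected tree therefore has expected modulus $O(\sqrt{\alpha\log p})=o(\sqrt{n\log p})$. Let $S_B$ be the response sum in leaf $B$, with the sign of its side of the root split. Then
$$\mathbb E\Big|\sum_BS_B\Big|\ge c_0\sqrt{n\log p},\qquad\mathbb E\sum_B\frac{S_B^2}{n_B}\le C(\alpha+\log p).$$
The second bound is the usual one for the maximum of $p$ chi-squared variables.

For an honest copy, the corresponding expectations are at most $\sqrt n$ and $2\alpha$. Let $U$ be the union of the leaves on which the two samples differ. By the Cauchy–Schwarz inequality, for large $p$,
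$$c_0\sqrt{n\log p}\le\mathbb E\sum_{B\subset U}|S_B-S'_B|\le C\sqrt{n\,\mathbb EP_n(U)}\,\sqrt{\alpha+\log p}.$$
Since $\log(2pq)/q\to0$, (T3) gives
$$\Delta_n\ge c_0\,\frac{\log p}{\alpha+\log p}-o(1).\qquad\square$$

**Theorem 5**: We may assume $N\ge2$, so that $w=g\ge2$ in the proof of Theorem 2(i). Replace response sums by sums of
$$\psi=(W,\ WY,\ (1-W)Y)\in\mathbb Z\times\mathbb R^2 .$$
The code and the reconstruction step are unchanged.

Modify Step 4 of Algorithm (P) as follows. Remove successive blocks of $w$ observations along the first feature until a full block contains both arms. That block is the mask. Earlier blocks are recorded completely in $F_c$, as is the whole core if no heart remains. These decisions depend only on the bark. So, given $F_c$, the hearts still have law $Q$ and are independent of the masks. Each mask is conditioned to contain both arms, an event of probability at least $1/b$.

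Given a treatment assignment with $j$ treated observations in the mask, (T1) bounds the joint density of the two response sums by $C/\sqrt{j(w-j)}$. The probability of exactly $j$ treated observations is at most $Cw^{-1/2}$, again by (T1). By Hoeffding's inequality, it is at most $Ce^{-c_0w}$ if $\min(j,w-j)<w/(2b)$. The mask sum of $\psi$ therefore has density at most $Cw^{-3/2}$.

Take $\pi_l$ to be a product of three densities of the earlier form. The density ratio is then at most
$$R_c=\prod_lC\big(\sqrt{k_l/w}\,(1+|\zeta_l|^2)\big)^3,\qquad\mathbb E\big[|\zeta_l|^2\mid F_c\big]\le C.$$
Since $\mathbb E\log R_{\hat c}\le3\log\sum_c\mathbb ER_c^{1/3}$, inequality (4) follows as before.

It remains to bound the additional bark. Let $E_c$ be the number of full one-armed blocks removed under code $c$. Given all covariates, distinct blocks are one-armed independently, each with probability at most $(1-1/b)^{w-1}\le e^{-w/(2b)}$. Hence $\mathbb E\exp(wE_c/(4b))\le C^J$. Summing over codes and applying Jensen's inequality gives
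$$\mathbb E[wE_{\hat c}]\le C(\log|\mathcal C|+J)\le CD_w .$$
The additional fraction of bark is thus at most $CD_w/n$ in expectation. This is absorbed by the bound (5) whenever that bound is nontrivial, which proves Theorem 2(i) for causal rootstocks.

For the limit law, note that leaves with fewer than $q$ observations are leaves of the rootstock. Their total empirical mass is at most $1/\alpha$, so by (T3) they contain $X$ with vanishing probability. On every box, each arm has a bounded fourth moment, and its variance is at least $1/(12b^2)$ because its density is bounded by $b$. The Berry–Esseen and Chebyshev inequalities therefore show that the studentised difference in means of an honest copy is asymptotically standard normal, uniformly over boxes and over sample sizes of at least $q_n$. Since $\Delta_n\to0$, the same limit holds for the original sample. $\square$
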